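# C-L2O: Towards Optimal Test-Time Self-Adaptation in Learning-to-Optimize by Task Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to Optimize (L2O) produces optimizers that are fast on familiar tasks, and test-time self-adaptation is meant to keep them fast under task shift. This paper determines how many evaluations of the test task such adaptation requires. Suppose that the Hessian of the test task is within $\delta$ of the Hessian of an unknown one of $N$ training tasks. We propose an optimizer, **C-L2O**, that solves convex tasks with $O(\log N+\sqrt{\delta R^2/\varepsilon})$ evaluations and finds stationary points of nonconvex tasks with $O(\log N+\delta F/\varepsilon^2)$ evaluations. Here $R$ and $F$ are the initial distance and the initial suboptimality. The price of adaptation is therefore additive and logarithmic, and neither the dimension nor the smoothness of the tasks enters. Both bounds are optimal. If shift is measured by gradients instead of Hessians, the price stays logarithmic for convex tasks, but deterministic optimizers pay $\Omega(N)$ on nonconvex tasks. Finally, we show that adapting the *weights* of an optimizer admits no such guarantee: choosing among $N$ weight settings can require $N^{\Omega(1)}$ evaluations, even with randomization and on quadratic tasks.

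## 1 Introduction

Analytical optimizers are designed for the worst function in a large class. L2O instead uses sample tasks to build an optimizer for a narrow class (Andrychowicz et al., 2016; Chen et al., 2022). The resulting speedup is often lost when the test task differs from the training tasks.

Yang et al. (2023) addressed this with M-L2O, which adapts the optimizer for a few steps at test time. They measured task shift by two quantities, the largest gap between the gradients of two tasks and the largest gap between their Hessians. Their generalization bound assumes a strongly convex meta-loss and grows exponentially with the number of optimizer iterations. They left open a convergence analysis of L2O with adaptation.

Behind their work lies a basic question. *How fast can any optimizer solve a shifted task, given its training tasks, and how much of that time must be spent on adaptation?*

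The difficulty is that the optimizer does not know which training task is relevant. Trying each one multiplies the cost by $N$. Identifying the right one can take $N-1$ evaluations, since the tasks may differ only on disjoint small regions. We show that identification is unnecessary. C-L2O rehearses an optimization step on the consensus of its training tasks. It consults the test task only when they disagree or when the rehearsal ends.

For a shift of size $\delta$, we obtain the following numbers of test-task evaluations.

| Test task | Goal | Shift measure | Evaluations |
|---|---|---|---|
| nonconvex | gradient norm $\le\varepsilon$ | Hessian gap | $\Theta(\log N+\delta F/\varepsilon^2)$ |
| convex | suboptimality $\le\varepsilon$ | Hessian gap | $\Theta(\log N+\sqrt{\delta R^2/\varepsilon})$ |
| $\mu$-strongly convex, $\delta\ge2\mu$ | suboptimality $\le\varepsilon F$ | Hessian gap | $\Theta(\log N+\sqrt{\delta/\mu}\,\log(1/\varepsilon))$ |
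| convex | suboptimality $\le\varepsilon$ | gradient gap | $\Theta(\log N+\delta^2R^2/\varepsilon^2)$ |
| nonconvex | gradient norm $\le\varepsilon$ | gradient gap | $\Omega(N)$ for every $\delta>0$ |

The table gives worst-case complexities of deterministic optimizers in unrestricted dimension. Our contributions are as follows.

- We prove the upper bounds (Theorem 1). The term $\log N$ can be replaced by the logarithm of the inverse training mass near the test task. Not knowing $\delta$ costs only an additive, doubly logarithmic term.
- We prove that the logarithmic term is necessary, and that the two shift measures behave very differently on nonconvex tasks (Theorem 2).
- We prove that an optimizer with $b$ bits of adaptable weights can need $2^{\Omega(b)}$ evaluations to adapt, whatever adaptation rule is used (Theorem 3).

## 2 Related Works

### 2.1 Learning to Optimize

Heaton et al. (2023) obtained convergence of learned optimizers by falling back on an analytical method. Song et al. (2024) studied how out-of-distribution inputs degrade the convergence of a trained optimizer. Pan et al. (2026) quantified the benefit of storing solutions as warm starts, and Kunstner et al. (2023) searched for a diagonal preconditioner during a single run. We ask for the best rate that any optimizer can achieve from given training tasks.

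### 2.2 Fast Adaptation

MAML (Finn et al., 2017) learns an initialization for fine-tuning, and Khodak et al. (2019) gave guarantees for related methods when task solutions are close. The Hessian gap is unchanged by linear terms, so it allows the solutions to be far apart.

Two lines of work are closest to ours. The first uses one *known* surrogate with a similar Hessian (Shamir et al., 2014; Arjevani & Shamir, 2015; Kovalev et al., 2022; Woodworth et al., 2023). This is our case $N=1$, and the dependence on $\delta$ is familiar from it. The second is due to Basu et al. (2023), who bounded the information complexity of a finite class of convex problems by the logarithm of its size, plus a logarithmic accuracy term. Their result needs exact membership in the class, and so allows no shift. We know of no earlier result with an additive, smoothness-free price of selection under either shift measure.

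Rakhlin & Sridharan (2013) selected among gradient predictors with a logarithmic penalty that scales with the size of the gradients. Amsel et al. (2025) approximated a matrix from a finite family in Frobenius norm with few matrix-vector products.

We borrow several ideas. Querying where candidates disagree comes from active and exact learning (Seung et al., 1992; Hegedüs, 1995), and our weights follow Littlestone & Warmuth (1994). The outer iterations are those of Monteiro & Svaiter (2013) and Nemirovski (2004). Lemma 1 uses the dyadic argument of the sewing lemma (Gubinelli, 2004; Feyel & de La Pradelle, 2006). The Wishart step in Theorem 3 follows Braverman et al. (2020) and Chewi et al. (2024).

## 3 Problem Formulation and Algorithm

We first define the problem and then present C-L2O.

### 3.1 L2O Problem Definition

Meta-training supplies a **library** of training tasks $h_1,\dots,h_N:\mathbb R^d\to\mathbb R$ with probabilities $\pi_i$, uniform by default. The optimizer may evaluate them freely.

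At test time, it receives an initial point $\theta_0$ and an unknown task $l$. A **query** at $x$ returns $l(x)$ and $\nabla l(x)$. We count all queries, whether they serve adaptation or optimization.

Write $F=l(\theta_0)-\inf l$. For convex $l$, we assume that a minimizer $\theta_*$ exists and let $R\ge\|\theta_0-\theta_*\|$. Following Yang et al. (2023), define the **gradient gap** and the **Hessian gap**
$$
\Delta_i=\sup_x\|\nabla l(x)-\nabla h_i(x)\|,\qquad 
\widetilde\Delta_i=\operatorname{Lip}(\nabla l-\nabla h_i).
$$
For twice continuously differentiable tasks, $\widetilde\Delta_i=\sup_x\|\nabla^2l(x)-\nabla^2h_i(x)\|$. Either gap may be infinite.

### 3.2 C-L2O Algorithm

For a task $h$ and an ordered pair of points, put
$$
\Gamma_h(x,y)=\nabla h(y)-\nabla h(x),\qquad 
D_h(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
$$
We compare two tasks on this pair by the pseudometric
$$
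\rho_{x,y}(h,h')=\max\left\{\frac{\|\Gamma_h-\Gamma_{h'}\|}{\|y-x\|},\ \frac{2|D_h-D_{h'}|}{\|y-x\|^2}\right\},
$$
with $\rho_{x,x}=0$. Queries at $x$ and $y$ reveal $\rho_{x,y}(l,h_i)$ for every $i$, and this number is at most $\widetilde\Delta_i$. At level $\delta$, the pair **refutes** task $i$ if $\rho_{x,y}(l,h_i)>\delta$.

Given a probability vector $w$ on the library, call the pair **settled** if some $h_i$ satisfies
$$
w\{j:\rho_{x,y}(h_i,h_j)\le2\delta\}>2/3 .
$$
The first such $h_i$ is the **representative** of the pair. Along a path $x_0,x_1,\dots$, we write $\bar\Gamma_{ab}$ and $\bar D_{ab}$ for the values of $\Gamma$ and $D$ given by the representative of $(x_a,x_b)$. These quantities require no queries.

> **Algorithm 1: Rehearse$(x_0,w,\delta)$**
>
> Query $x_0$. Set $g=\nabla l(x_0)$, $\lambda=6400\delta$ and $s=\dfrac{\lambda\|g\|}{(L+\lambda)(4L+5\lambda)}$, where $L$ is a smoothness constant of the library.
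>
> For $k=0,1,\dots$:
>
> 1. If some pair $(x_a,x_k)$ with $a<k$ is not settled, query it and **reject**, reporting the tasks it refutes.
> 2. Set $r_k=\|x_k-x_0\|$ and
> $$p_k=g+\bar\Gamma_{0k}+\lambda(x_k-x_0),\qquad \Psi_k=\langle g,x_k-x_0\rangle+\bar D_{0k}+\tfrac\lambda4r_k^2 .$$
> 3. If $\|p_k\|\le\lambda r_k/4$ or $l(x_0)+\Psi_k<0$, query $x_k$ and stop. **Accept** $x^+=x_k$ if $l$ is within $3\delta$ of the representative in $\rho_{x_0,x_k}$. Otherwise **reject**, reporting the tasks that $(x_0,x_k)$ refutes.
> 4. Set $x_{k+1}=x_k-s\,p_k/\|p_k\|$.

The full method keeps one weight for each training task and each possible size of shift.

> **Algorithm 2: C-L2O**
>
> Set $W_{ij}=\pi_i\nu_j$ for $j\in\mathbb Z$, where $\nu_j=1/(2(|j|+1)(|j|+2))$. Repeat for $T$ rounds, stopping if all weights vanish:
>
> 1. Let $J$ be the smallest integer such that the levels $j\le J$ carry at least half of the total weight. Set $w_i\propto\sum_{j\le J}W_{ij}$ and $\lambda=6400\cdot2^J$.
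> 2. Choose $x$ by an outer rule below, and call Rehearse$(x,w,2^J)$.
> 3. On acceptance, update the outer rule and halve all $W_{ij}$ with $j\ge J$.
> 4. On rejection, set $W_{ij}=0$ for all reported $i$ and all $j\le J$.

We use three outer rules.

- **Plain.** Let $x$ be the last accepted point, initially $\theta_0$.
- **Accelerated.** Start with $y=z=\theta_0$ and $A=0$. In each round, find $a>0$ with $\lambda a^2=A+a$, and take $x=(Ay+az)/(A+a)$. On acceptance, replace $(y,z,A)$ by $(x^+,\,z-a\nabla l(x^+),\,A+a)$.
- **Restarted.** Use the accelerated rule, but reset $z=y$ and $A=0$ whenever $A\ge2/\mu$. The weights $W_{ij}$ are kept.

## 4 Generalization Theorem of C-L2O

### 4.1 Technical Assumptions and Definitions

**Assumption 1.** Every training task has an $L$-Lipschitz gradient for some finite $L$. The test task is continuously differentiable and nonnegative.

Any known lower bound on $l$ can replace zero. The training tasks need not be convex, and $L$ affects only the length of the rehearsals.

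For $\delta>0$, define the **adaptation cost**
$$
\widetilde{\mathcal A}(\delta)=\log_2\frac1{\pi\{i:\widetilde\Delta_i\le\delta\}}+2\log_2(3+|\log_2\delta|)+1 .
$$
Define $\mathcal A(\delta)$ in the same way using $\Delta_i$. For uniform $\pi$, the first term is at most $\log_2N$ as soon as one training task is within gap $\delta$.

### 4.2 Main Theorem

We first show that every rehearsal makes progress on optimization or on adaptation.

**Proposition 1.** Under Assumption 1, Algorithm 1 terminates and makes at most three queries. If it rejects, the reported tasks have $w$-weight at least $1/3$. If it accepts, then
$$
\|\nabla l(x^+)+\lambda(x^+-x_0)\|\le\tfrac\lambda2\|x^+-x_0\|,\qquad 
l(x^+)\le l(x_0)-\tfrac\lambda8\|x^+-x_0\|^2 . \tag{1}
$$

This is the central step. A rehearsal can be very long, and every training task may dissent somewhere along it. The consensus therefore need not be the gradient of any function, and it is not obvious that following it decreases anything. A union bound over the path would shrink the fraction $1/3$ by at least the number of steps. Our proof uses only that any *three* majorities intersect, and sums the resulting errors over scales.

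**Theorem 1.** Suppose that Assumption 1 holds. There is an absolute constant $C$ such that, simultaneously for all $\delta>0$ with $T\ge8\widetilde{\mathcal A}(\delta)$, one of the at most $3T$ points queried by Algorithm 2 is a point $\hat\theta$ with the following property.

**(a)** With the plain rule,
$$\|\nabla l(\hat\theta)\|^2\le C\delta F/T .$$

**(b)** With the accelerated rule, if $l$ is convex,
$$l(\hat\theta)-\min l\le C\delta R^2/T^2 .$$

**(c)** With the restarted rule, if $l$ is $\mu$-strongly convex,
$$l(\hat\theta)-\min l\le 2F\exp\left(-\frac{T}{C(1+\sqrt{\delta/\mu})}\right).$$

**(d)** Moreover, given $R$ and $T$, the variant in Appendix A.3 makes at most $T$ queries. If $l$ is convex, its best query satisfies
$$l(\hat\theta)-\min l\le64\,\delta R/\sqrt T\qquad\text{for all $\delta>0$ with }T\ge8\mathcal A(\delta).$$

If $\delta$ is known, we can put all of $\nu$ on the level $\lceil\log_2\delta\rceil$. Only the first term of the adaptation cost then remains, which gives the upper bounds in the table.

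**Corollary 1 (Distribution shift).** Let $I(\delta)$ be the first term of $\widetilde{\mathcal A}(\delta)$.

1. Suppose that the library is an i.i.d. sample, with uniform weights, from a distribution that gives mass $m>0$ to the tasks within Hessian gap $\delta$ of $l$. If $N\ge8\ln(1/\beta)/m$, then $I(\delta)\le\log_2(2/m)$ with probability at least $1-\beta$.
2. Suppose that the library splits into $M$ groups of Hessian-gap diameter at most $\delta$. Let $l$ be obtained by drawing $i$ from another distribution $\pi'$ and perturbing $h_i$ arbitrarily within gap $\delta$. Then, with divergence measured in bits,
$$\mathbb E\,I(2\delta)\le\log_2M+\mathrm{KL}(\pi'\|\pi).$$
3. Let $h_u$ be a family of smooth tasks indexed by the unit ball of $\mathbb R^p$, with $\operatorname{Lip}(\nabla h_u-\nabla h_{u'})\le\Lambda\|u-u'\|$. There is a library with $I(2\delta)\le p\log_2(1+2\Lambda/\delta)$ for every $l$ within gap $\delta$ of a member of the family.

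Thus each bit of divergence between the test and training distributions costs only a constant number of queries.

**Remark 1 (Comparison with M-L2O).** Yang et al. (2023) bound the excess loss of an adapted optimizer over the best optimizer of the same architecture, and their bound grows with the horizon. Theorem 1 bounds the optimization error itself and decreases at the optimal rate. It concerns a different method, which keeps the training tasks available at test time.

**Remark 2 (Different adaptation and testing tasks).** The count of accepted steps in Lemma 3 remains valid if the task changes between rounds, with $\widetilde\Delta_i$ replaced by its maximum over the tasks encountered. A sequence of tasks near the same training task therefore pays the adaptation cost once in total.

## 5 Lower Bounds

### 5.1 Adaptation with Training Tasks

**Theorem 2.** Let $N\ge2$.

**(a)** Fix any goal in the table and any positive $F,R,\mu,\varepsilon$, with $\varepsilon\le1/3$ for the strongly convex goal. There is a library of $N$ convex tasks on $\mathbb R$, meeting the relevant bound $F$, $R$ or $\mu$, with the following property. Every randomized optimizer that reaches the goal on each library member with probability $2/3$ needs at least $\log_3(2N/3)$ queries.

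**(b)** For every $\delta>0$, there is a library of $N$ tasks on $\mathbb R$ with the following property. A deterministic optimizer needs at least $N/3-1$ queries to guarantee $|l'(\hat\theta)|<1$ on all $l$ satisfying Assumption 1, $F\le1$ and $\min_i\Delta_i\le\delta$.

The other terms in the table are necessary by classical results. If the library contains only the zero function, the Hessian gap is the smoothness constant of $l$, and the gradient gap is its Lipschitz constant. In sufficiently high dimension, deterministic methods need:

- $\Omega(\sqrt{\delta R^2/\varepsilon})$ queries for $\delta$-smooth convex functions, and $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ for strongly convex ones (Nemirovski & Yudin, 1983);
- $\Omega(\delta^2R^2/\varepsilon^2)$ queries for $\delta$-Lipschitz convex functions (Nemirovski & Yudin, 1983), including differentiable ones by local smoothing (Guzmán & Nemirovski, 2015);
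- $\Omega(\delta F/\varepsilon^2)$ queries for stationary points of $\delta$-smooth functions (Carmon et al., 2020).

The larger of two lower bounds is at least half their sum, so the first four rows are tight. The last row follows from part (b) by rescaling.

### 5.2 Adaptation of Optimizer Weights

One might hope that the logarithmic price also holds for $N$ settings of an optimizer's weights, provided that one of them is excellent on the test distribution. This is false.

**Theorem 3.** There is $c>0$ such that, for all sufficiently large $N$, there are $N$ optimizers and distributions $\mathcal Q_1,\dots,\mathcal Q_N$ over strongly convex quadratic tasks with the following properties.

1. Optimizer $i$ uses two gradients per iteration, and its updates are linear in them. On every task from $\mathcal Q_i$, from every initial point and for every choice of the linear term, each iteration divides the suboptimality by at least four.
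2. Let $i$ be unknown. Give a randomized procedure a test task from $\mathcal Q_i$ and any number of independent adaptation tasks from $\mathcal Q_i$. If, for every $i$, it halves the initial suboptimality of the test task with probability $2/3$, then it needs at least $cN^{1/6}$ queries in total.

On quadratics, Hessian-vector products are differences of gradients. The theorem therefore covers meta-gradient adaptation from any meta-trained initialization.

## 6 Conclusion and Discussion

We determined the query complexity of test-time self-adaptation under the Hessian gap, and under the gradient gap for convex tasks. It equals the cost of the shift itself plus the logarithm of the number of training tasks. No comparable guarantee holds in terms of the number of optimizer weight settings.

These are results about exact first-order queries, with unoptimized constants and no experiments. The computation between queries is polynomial in $N$ and in the rehearsal length bounded in Appendix A.2. Part (d) uses a fixed point that we do not know how to compute efficiently. Theorem 2(b) uses very large smoothness constants and is proved only for deterministic optimizers. Noisy gradients and compressed libraries are natural next questions.

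## A Appendix

### A.1 Proof of Supporting Lemmas

In Lemmas 1 and 2, we consider an initial part of a rehearsal on which all pairs are settled. Put $u_k=x_{k+1}-x_k$, so that $\|u_k\|=s$, and define
$$
E(a,b)=\bar D_{ab}-\sum_{k=a}^{b-1}\langle\bar\Gamma_{ak},u_k\rangle .
$$

**Lemma 1.** For $a\le c\le b$,
$$
|E(a,b)-E(a,c)-E(c,b)|\le6\delta\big(\|x_c-x_a\|+s(b-c)\big)^2. \tag{2}
$$
Consequently, with $n=b-a$,
$$
E(a,b)\le\tfrac L2s^2n+14\delta s^2n^2 . \tag{3}
$$

*Proof.* The expression inside the absolute value in (2) equals
$$
\Big[\bar D_{ab}-\bar D_{ac}-\bar D_{cb}-\langle\bar\Gamma_{ac},x_b-x_c\rangle\Big]
-\sum_{k=c}^{b-1}\Big\langle\big[\bar\Gamma_{ak}-\bar\Gamma_{ac}-\bar\Gamma_{ck}\big],u_k\Big\rangle .
$$
Each square bracket involves three pairs, and vanishes if all its entries come from one function. Three sets of weight greater than $2/3$ intersect. Hence, for each bracket separately, some training task is within $2\delta$ of all three representatives on their respective pairs.

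Let $t=\|x_c-x_a\|+s(b-c)$. Comparison with that task bounds the first bracket by
$$
\delta\big(\|x_b-x_a\|^2+\|x_c-x_a\|^2+\|x_b-x_c\|^2\big)\le2\delta t^2 .
$$
It bounds each other bracket in norm by
$$
2\delta\big(\|x_k-x_a\|+\|x_c-x_a\|+\|x_k-x_c\|\big)\le4\delta t .
$$
Since $s(b-c)\le t$, this proves (2).

We prove (3) by induction. It is trivial for $n=0$, and $E(a,a+1)=\bar D_{a,a+1}\le Ls^2/2$. For $n\ge2$, split the interval into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Their squares sum to at most $5n^2/9$, and the error in (2) is at most $6\delta s^2n^2$. The claim follows from $14\cdot\frac59+6\le14$. ∎

**Lemma 2.** If the rehearsal reaches line 2 at index $b$, then
$$
\Psi_b\le-\tfrac14\sum_{k<b}s\|p_k\|\le-\tfrac14b(L+\lambda)s^2 .
$$

*Proof.* The case $b=0$ is trivial. If $g=0$, the rehearsal stops at index $0$, so assume $s>0$.

For $k<b$, we have $\|p_k\|>\lambda r_k/4$. Therefore
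$$
\|g\|\le\|p_k\|+(L+\lambda)r_k\le\|p_k\|(4L+5\lambda)/\lambda .
$$
Writing $t_k=r_k+s$, we obtain
$$
\|p_k\|\ge(L+\lambda)s,\qquad \|p_k\|\ge\lambda\max\{r_k/4,s\}\ge\lambda t_k/5 . \tag{4}
$$

Let $\Phi_k=\Psi_k+\lambda r_k^2/4$. For $a<c\le b$, expanding the squares gives
$$
\Phi_c-\Phi_a=\sum_{k=a}^{c-1}\langle p_k,u_k\rangle+E(0,c)-E(0,a)+\tfrac\lambda2s^2(c-a).
$$
Here $\langle p_k,u_k\rangle=-s\|p_k\|$. Apply (2) to the indices $0\le a\le c$, then (3), then the first inequality of (4). This yields
$$
\Phi_c-\Phi_a\le-\tfrac12\sum_{k=a}^{c-1}s\|p_k\|+20\delta\big(r_a+s(c-a)\big)^2 . \tag{5}
$$

Divide the path into consecutive blocks, giving a block that starts at $a$ exactly $n_a=\lceil t_a/(2s)\rceil$ steps. The last block may be incomplete. Since $t_a\ge s$, we have $t_a/2\le sn_a\le t_a$. Also, $t_k>t_a/2$ whenever $a\le k<a+n_a$. On every block, the last term of (5) is at most $80\delta t_a^2$.

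On a complete block, (4) gives
$$\sum_k s\|p_k\|\ge\lambda t_a^2/20=320\delta t_a^2.$$
The error is thus at most a quarter of this sum.

On a nonempty incomplete block, $t_b>t_a/2$. Its error is at most
$$
320\delta t_b^2\le640\delta(r_b^2+s^2)\le\tfrac\lambda4r_b^2+\tfrac14s\|p_a\| .
$$
Summing (5) over the blocks and using $\Phi_0=0$ proves the first claim. The second follows from (4). ∎

**Lemma 3.** Suppose that every rejection in Algorithm 2 reports tasks of $w$-weight at least $1/3$, all with $\widetilde\Delta_i>2^J$. If $T\ge8\widetilde{\mathcal A}(\delta)$, then at least $T/8$ rounds accept at a level $2^J\le2\delta$. The same holds with $\Delta_i$ and $\mathcal A$.

*Proof.* The initial total weight is at most one. The levels $j\le J$ and the levels $j\ge J$ each carry at least half of the current weight. A rejection therefore removes at least $1/6$ of it, and an acceptance removes at least $1/4$.

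Let $j_*=\lceil\log_2\delta\rceil$, and let $n$ count the acceptances with $J\le j_*$. If $\widetilde\Delta_i\le\delta$, then $W_{ij_*}$ is never set to zero and is halved exactly $n$ times. Hence
$$
2^{-n}\,\nu_{j_*}\,\pi\{i:\widetilde\Delta_i\le\delta\}\le(5/6)^T .
$$
Since $1/\nu_{j_*}\le2(3+|\log_2\delta|)^2$ and $\log_2(6/5)>1/4$, we get $n\ge T/4-\widetilde{\mathcal A}(\delta)\ge T/8$. ∎

### A.2 Proof of Proposition 1

If $g=0$, the algorithm accepts $x_0$ and (1) holds. Otherwise, Lemma 2 and line 3 force it to stop within $1+4l(x_0)/((L+\lambda)s^2)$ steps. It queries $x_0$ and at most two more points.

Suppose that it rejects in line 1. The unrefuted tasks are pairwise within $2\delta$ on the queried pair. That pair is not settled, so their weight is at most $2/3$.

Suppose that it rejects in line 3. Every task within $2\delta$ of the representative is then refuted, and these tasks have weight greater than $2/3$.

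Finally, suppose that it accepts $x_k$. Then
$$
l(x_k)\le l(x_0)+\Psi_k-\tfrac\lambda4r_k^2+\tfrac32\delta r_k^2\le l(x_0)+\Psi_k-\tfrac\lambda8r_k^2 .
$$
Since $\Psi_k\le0$, the second inequality of (1) follows. Since $l(x_k)\ge0$, we also have $l(x_0)+\Psi_k\ge0$. The stop was therefore caused by $\|p_k\|\le\lambda r_k/4$, and
$$
\|\nabla l(x_k)+\lambda(x_k-x_0)\|\le\|p_k\|+3\delta r_k\le\lambda r_k/2 .\qquad∎
$$

### A.3 Proof of Theorem 1

Put $\lambda_*=12800\delta$. By Proposition 1 and Lemma 3, there are $n\ge T/8$ acceptances with $\lambda\le\lambda_*$.

**(a)** By (1), $\|\nabla l(x^+)\|\le\frac32\lambda\|x^+-x\|$. Every acceptance therefore decreases $l$ by at least $\|\nabla l(x^+)\|^2/(18\lambda)$. The decreases sum to at most $F$, so some accepted point has squared gradient norm at most $18\lambda_*F/n$.

**(b)** Consider an acceptance, and put $v=\nabla l(x^+)$ and $A^+=A+a$. Squaring the first inequality of (1) gives
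$$\langle v,x^+-x\rangle\le-\|v\|^2/(2\lambda).$$
By convexity, the change in the potential $A(l(y)-\min l)+\frac12\|z-\theta_*\|^2$ is at most
$$
\begin{aligned}
&A\langle v,x^+-y\rangle+a\langle v,x^+-\theta_*\rangle-a\langle v,z-\theta_*\rangle+\tfrac{a^2}2\|v\|^2\\
&\qquad=A^+\langle v,x^+-x\rangle+\tfrac{a^2}2\|v\|^2\le0 .
\end{aligned}
$$
Rejections leave the potential unchanged. Moreover,
$$
\sqrt{A^+}-\sqrt A\ge\frac a{2\sqrt{A^+}}=\frac1{2\sqrt\lambda}.
$$
At the end, $A\ge n^2/(4\lambda_*)$. Thus $l(y)-\min l\le R^2/(2A)\le2\lambda_*R^2/n^2$.

**(c)** Consider an epoch between restarts that begins at $y_0$. By (b) and strong convexity, it ends with
$$
l(y)-\min l\le\frac{\|y_0-\theta_*\|^2}{2A}\le\frac{l(y_0)-\min l}{\mu A}\le\frac{l(y_0)-\min l}2 .
$$
An epoch contains at most $n_0=\lceil\sqrt{8\lambda_*/\mu}\rceil$ acceptances with $\lambda\le\lambda_*$. At least $n/n_0-1$ epochs are therefore completed.

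**(d)** Keep the weights of Algorithm 2, but replace the rehearsal and the outer rule. Let $\Pi$ be the projection onto the closed ball $\mathcal B$ of radius $R$ around $\theta_0$, and start with $z=\theta_0$. In a round with level $\sigma=2^J$, set $\eta=R/(4\sigma\sqrt T)$. A query at $y$ now refutes $i$ if $\|\nabla l(y)-\nabla h_i(y)\|>\sigma$. Define the continuous functions
$$
q_i(y)=\min_{S:\,w(S)>1/2}\ \max_{j\in S}\|\nabla h_i(y)-\nabla h_j(y)\| .
$$

If some $y\in\mathcal B$ has $q_i(y)>2\sigma$ for all $i$, query it and reject. The unrefuted gradients are pairwise within $2\sigma$, so their weight is at most $1/2$.

Otherwise, the field
$$
G(y)=\frac{\sum_i(3\sigma-q_i(y))_+\nabla h_i(y)}{\sum_i(3\sigma-q_i(y))_+}
$$
is continuous on $\mathcal B$. Brouwer's theorem gives $y\in\mathcal B$ with $y=\Pi(z-\eta G(y))$. Query $y$ and put $v=\nabla l(y)$. Reject if at least half of the weight is refuted. If not, accept and replace $z$ by $z^+=\Pi(z-\eta v)$.

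On acceptance, each gradient contributing to $G(y)$ is within $3\sigma$ of an unrefuted gradient, because two strict majorities intersect. Hence $\|G(y)-v\|\le4\sigma$. The two projections give
$$
\begin{aligned}
2\eta\langle v,z^+-\theta_*\rangle&\le\|z-\theta_*\|^2-\|z^+-\theta_*\|^2-\|z-z^+\|^2,\\
2\eta\langle G(y),y-z^+\rangle&\le\|z-z^+\|^2-\|y-z^+\|^2 .
\end{aligned}
$$
Also, $2\eta\langle v-G(y),y-z^+\rangle\le R^2/T+\|y-z^+\|^2$. Adding these inequalities and using convexity,
$$
2\eta\,(l(y)-\min l)\le\|z-\theta_*\|^2-\|z^+-\theta_*\|^2+R^2/T .
$$
Summing over acceptances gives $\sum\eta\,(l(y)-\min l)\le R^2$. Lemma 3 gives $\sum\eta\ge R\sqrt T/(64\delta)$, which proves the claim. ∎

### A.4 Proof of Corollary 1

For part 1, the Chernoff bound shows that the empirical mass is below $m/2$ with probability at most $e^{-Nm/8}$.

For part 2, let $\bar\pi$ and $\bar\pi'$ be the induced distributions on groups. The whole group of $h_i$ is within gap $2\delta$ of $l$. Thus $\mathbb E I(2\delta)$ is at most the entropy of $\bar\pi'$ plus $\mathrm{KL}(\bar\pi'\|\bar\pi)$. These terms are at most $\log_2M$ and $\mathrm{KL}(\pi'\|\pi)$, respectively.

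For part 3, use a $\delta/\Lambda$-net of the unit ball with at most $(1+2\Lambda/\delta)^p$ points and uniform weights. ∎

### A.5 Proof of Theorem 2

**(a)** Take $\theta_0=0$, $\alpha_i=5^i$ and the disjoint intervals $I_i=[\alpha_i,4\alpha_i]$. Set $h_i(x)=-x$ for $x\le2\alpha_i$ and $h_i(x)=x^3$ for $4\alpha_i\le x\le4\alpha_N$. Beyond $4\alpha_N$, continue along the common tangent line.

On $[2\alpha_i,4\alpha_i]$, the secant slope $32\alpha_i^2+1$ lies strictly between the endpoint slopes $-1$ and $48\alpha_i^2$. We can therefore interpolate convexly with a Lipschitz derivative.

We have $h_i(0)=0$ and $\min h_i\le-2\alpha_i$. Outside $I_i$, we have $h_i>-\alpha_i$ and $|h_i'|\ge1$. The following common modifications ensure that only points of the rescaled $I_i$ meet the goal on task $i$.

- For the convex goal, use $\varepsilon h_i(\beta x)$, with $\beta$ large enough that all minimizers lie within $R$.
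- For stationarity, use $\gamma h_i(\beta x)$. Choose $\gamma$ small enough to meet the bound $F$, and then $\beta>\varepsilon/\gamma$.
- For strong convexity, add $\xi x^2/2$ with $\xi=1/(4\alpha_N)$. The minimum is then at most $-3\alpha_i/2$, so the relative suboptimality outside $I_i$ exceeds $1/3$. Finally, multiply by $\mu/\xi$.

A common constant makes the tasks nonnegative.

The answer to a query is determined by whether $I_i$ lies to its left, lies to its right, or contains it. A deterministic optimizer with $q$ queries thus has at most $3^q$ possible outputs, each valid for at most one task. For uniform $i$, its success probability is at most $3^q/N$. Averaging over the random seed proves (a).

**(b)** Put $B=N+1$, and let $m$ be a large integer. For $1\le k\le m$ and $1\le i\le N$, call $x$ an atom of level $k$ and owner $i$ if $B^kx$ is an integer congruent to $i$ modulo $B$. Every atom has a unique level and owner.

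Give such an atom mass $B^{1-k}/m$, and spread that mass over $[x,x+B^{-m}/2]$ using a translate of one fixed smooth density. These supports are disjoint. Let $f_i$ be the total density owned by $i$, and set
$$
h_i(x)=1-x+\int_0^xf_i .
$$

Atoms of a given level $k$ and owner have spacing $B^{1-k}$. The mass they place in an interval of length $t$ therefore differs from $t/m$ by at most $B^{1-k}/m$. We obtain three properties.

1. Each $h_i$ is smooth and periodic, and all its increments have size at most $2/m$.
2. At each point, $h_i'=-1$ for all but at most one $i$.
3. On an interval of length $t$, after removing at most two indices, the increments of the $h_i$ agree within $\eta t$, where $\eta=4B/m$.

To check the third property, take the largest $k\in\{0,\dots,m\}$ such that $k=0$ or $t<B^{-k}$. Atoms of levels at most $k$ lie in $B^{-k}\mathbb Z$, so at most two of them affect the interval. Remove their owners. If $k=m$, the remaining increments are equal. Otherwise $t\ge B^{-k-1}$, and they differ by at most
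$$\frac2m\sum_{j>k}B^{1-j}\le\frac{4B^{-k}}m\le\eta t.$$

We now answer queries adversarially, always reporting derivative $-1$. At $\theta_0=0$, report the value $1$, which agrees with all tasks. For a new point $x$, let $x'$ be the nearest earlier point. Discard the at most three indices excluded by property 2 at $x$ and by property 3 between $x'$ and $x$. For any remaining index $j$, report the value
$$v(x)=v(x')+h_j(x)-h_j(x').$$

For each remaining $i$, consider the residual $v-h_i$ on the queried points. Between $x'$ and $x$, it changes by at most $\min\{\eta|x-x'|,4/m\}$. Every earlier point $x''$ satisfies $|x-x'|\le|x-x''|$ and $|x'-x''|\le2|x-x''|$. By induction, after $t$ new points the residual is $(2^t-1)\eta$-Lipschitz and bounded by $4t/m$.

Treat the output as one more query. If $q<N/3-1$, some index $i$ remains. Extend its residual between consecutive queried points by cubics with zero endpoint derivatives, and by constants outside their range. Call the extension $e$.

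The task $l=h_i+e$ agrees with every answer, and
$$
|l-1|\le(2+4N)/m,\qquad |l'-h_i'|\le\tfrac32\,2^N\eta .
$$
For large $m$, it is nonnegative and has $F\le1$ and $\Delta_i\le\delta$. Its derivative at the output is $-1$. ∎

### A.6 Proof of Theorem 3

**The tasks.** For a large integer $n$, put $\tau=10^{-6}/n$ and $\gamma=60n^{3/2}$. Choose the largest $n$ with $n(\gamma/\tau)^2\le N$, so that $n=\Theta(N^{1/6})$. Let $E_i:\mathbb R^n\to\mathbb R^{nN}$ embed the $i$-th coordinate block.

Draw independent standard Gaussian matrices $X\in\mathbb R^{(n-1)\times n}$ and $G\in\mathbb R^{nN\times nN}$. Set
$$
H=X^\top X+\tau I,\qquad C_i=\gamma E_iH^{-1}E_i^\top,\qquad U=G+C_i .
$$
With $\eta=\frac12(3\sqrt{nN}+\gamma/\tau)^{-1}$ and initial point $0$, define
$$
l(x,y,z)=\tfrac12x^\top Hx-x_1+\tfrac12\|y\|^2+\tfrac12\|z\|^2+\eta\,y^\top Uz .
$$
Let $\mathcal Q_i$ be its law conditioned on
$$\|H\|\le10n,\qquad \|E_i^\top GE_i\|\le3\sqrt n,\qquad \|G\|\le3\sqrt{nN}.$$
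These bounds hold with probability $1-e^{-\Omega(n)}$. They imply $\eta\|U\|\le1/2$, so $l$ is strongly convex. Adding $1/(2\tau)$ would make it nonnegative.

**The optimizers.** Given the gradient $(g_x,g_y,g_z)$, optimizer $i$ evaluates a second gradient at $(x,y,z+E_ig_x)$. The $y$-component changes by $\eta UE_ig_x$. Multiplying this change by $E_i^\top/(\eta\gamma)$ gives
$$
u=(H^{-1}+E_i^\top GE_i/\gamma)\,g_x .
$$
The optimizer moves to $(x-u,\,y-g_y,\,z-g_z)$.

In the norm of $H$, the error in $x$ is multiplied by at most $\|H\|\|E_i^\top GE_i\|/\gamma\le1/2$. If $M$ is the Hessian in $(y,z)$, the error there is multiplied by $I-M$, which commutes with $M$ and has norm at most $1/2$. This proves part 1.

**The lower bound.** Count the output as a query, and suppose that there are $q\le n/100$ queries in total. Draw $i$ uniformly. Dropping the conditioning on all queried tasks changes probabilities by $o(1)$.

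Let $v$ be a unit kernel vector of the test matrix $X$. Its direction is uniform, so for large $n$ we have $v_1^2\ge10^{-4}/n$ with probability at least $0.99$. In that case,
$$
F=\tfrac12(H^{-1})_{11}\ge v_1^2/(2\tau)\ge50 .
$$
Let $\mathcal E$ be the event that the output satisfies $\frac12x^\top Hx-x_1\le-25$. A procedure as in part 2 has $\Pr(\mathcal E)>0.6$. We contradict this by changing the distribution twice.

*First, replace $U$ by $G$ in every task.* Condition on the random seed and on all matrices $H$. For one task, let $\Pi_y$ and $\Pi_z$ project onto the spans of the queried $y$ and $z$ components. The answers reveal the orthogonal projection of $U$ given by $\Pi_yU+(I-\Pi_y)U\Pi_z$.

Expose this projection one orthonormal coordinate at a time. By the chain rule for Gaussian mean shifts, the divergence of the new transcript law from the original law with index $i$ is at most
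$$
\tfrac12\,\mathbb E\sum_{\text{tasks}}\big(\|\Pi_yC_i\|_F^2+\|C_i\Pi_z\|_F^2\big).
$$
Here divergence is in nats, and the expectation is under the new law, which does not depend on $i$.

For each task, $\sum_iC_i^2\preceq(\gamma/\tau)^2I$. The ranks of all the projections sum to at most $2q$. The average divergence over $i$ is therefore at most $q(\gamma/\tau)^2/N\le1/100$. By Pinsker's and Jensen's inequalities, $\Pr(\mathcal E)$ changes by less than $0.08$. The procedure can now simulate everything except products with $S=X^\top X$ for the test task.

*Second, give $X$ exactly $n+2$ rows.* Suppose that $X$ has $k$ rows, and consider a unit query $e$. Write $\xi=Xe$ and $X'=X(I-ee^\top)$. Then
$$
Se=\|\xi\|^2e+X'^\top\xi,\qquad 
S-\frac{See^\top S}{e^\top Se}=X'^\top\Big(I-\frac{\xi\xi^\top}{\|\xi\|^2}\Big)X' .
$$
Here $\|\xi\|^2\sim\chi_k^2$, the vector $X'^\top\xi/\|\xi\|$ is standard Gaussian on $e^\perp$, and the last matrix is Wishart on $e^\perp$ with $k-1$ degrees of freedom. These three objects are independent. Later queries reduce to queries of the last matrix.

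By induction, the transcript can be generated from independent variables $\chi_k^2,\dots,\chi_{k-q+1}^2$ and additional randomness, by a rule that does not involve $k$.

Changing $k$ from $n-1$ to $n+2$ raises each gamma shape parameter by $3/2$, from a value $t\ge n/4$. The second derivative of the log-gamma function is at most $2/t$ on $[t,\infty)$. Each variable therefore contributes divergence at most $\frac12(\frac32)^2\cdot\frac2t\le9/n$. Hence $\Pr(\mathcal E)$ changes by at most $\sqrt{9q/(2n)}<0.22$.

With $n+2$ rows, $1/(S^{-1})_{11}\sim\chi_3^2$, so $\mathbb E(H^{-1})_{11}\le1$. The event $\mathcal E$ requires $(H^{-1})_{11}\ge50$, and so has probability at most $0.02$. Its original probability was thus at most $0.02+0.22+0.08<0.6$, a contradiction. ∎
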